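# Quantum Neural Operators: Sharp Capacity of the Implicit Quadratic Frame with a Bounded Observable

Claude

*Autonomous unpublished manuscript*

## Abstract

QuanONet approximates an operator by measuring an input-dependent observable of fixed spectrum in a coordinate-dependent pure state of dimension $p$. Wang, Xia, Zhong and Yan proved that it reproduces $p-2$ separable terms, and argued heuristically and experimentally that its capacity is of order $p^2$. We determine when this quadratic capacity exists.

For outputs of Hölder smoothness $s$ in $d$ variables, fix any spectral radius larger than the bound on the outputs. The optimal error is then of order $p^{-2s/d}$ if $s\ge d/4$, and of order $p^{-s/(d-2s)}$ if $s<d/4$. A DeepONet of latent dimension $p$ attains only $p^{-s/d}$. There are no logarithmic losses, and measuring a single qubit suffices. These rates follow from a sharp trade-off between the dimension, rank and norm of the observable.

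For arbitrary continuous operators, we bound the error by the modulus of continuity of the outputs at scale $p^{-2/d}$. Without quantitative regularity the capacity is linear: $2p-3$ arbitrary separable terms can be represented exactly, and $2p-2$ cannot.

**Keywords:** Neural Operator, Quantum Neural Networks, Approximation Rates, Matrix Discrepancy

## 1 Introduction

Quantum models for differential equations increasingly aim to learn a whole solution operator. Their classical reference point is DeepONet (Lu et al., 2021), whose output is a sum of $p$ products of an input coefficient and a function of the coordinate. All of its predictions lie in one space of dimension $p$, up to a bias, which limits its accuracy however large the networks are.

QuanONet replaces this sum by a quantum expectation value. Its approximation theory was developed by Wang, Xia, Zhong and Yan, cited below as [WXZY]. Their main theorem establishes universality by embedding $N$ classical terms in dimension $N+2$. They also observe that the density matrix has $p^2$ entries, and propose that this *implicit quadratic frame* makes the model more expressive than DeepONet. Their proof guarantees only linear capacity.

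Two constraints separate this count of entries from an approximation theorem. First, a pure state has only $2p-2$ real degrees of freedom. Second, the observable should have moderate norm, since the variance of a measurement can be as large as the square of that norm. We show that both constraints matter and quantify their effect.

Our contributions are the following.

1) We make universality quantitative for every continuous operator. The error is at most the modulus of continuity of the outputs at scale $p^{-2/d}$, with an explicit spectral radius (Theorem 2).

2) For Hölder outputs, we prove matching upper and lower bounds in the dimension, rank and norm of the observable (Theorem 3). With bounded norm, the capacity is quadratic exactly when $s\ge d/4$ (Corollary 4). We also find the optimal rate for the default Hamiltonian of [WXZY] (Corollary 5).

3) For unrestricted separable sums, we raise the guaranteed number of terms from $p-2$ to $2p-3$ and prove that this is optimal (Theorem 6).

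4) We identify a mechanism for the quadratic gain. A sum of $J$ local expansions with $m$ terms each and bounded overlap fits in dimension $O(J+m)$, with a spectral radius comparable to that of one local expansion (Theorem 7).

**Remark.** As in the main theorem of [WXZY], the Branch unitary and the Trunk state may be arbitrary continuous maps. The resources studied are the Hilbert space dimension and the measured spectrum. We make no claim about gate counts or training.

## 2 Related Work

### 2.1 Neural Operators

Chen and Chen (1995) proved the universality theorem behind DeepONet. Lanthaler et al. (2022) showed that its linear reconstruction step creates an error floor. In the uniform norm this floor is a Kolmogorov width, which has order $p^{-s/d}$ for Hölder balls (Pinkus, 1985).

### 2.2 Quantum Neural Operators

Xiao et al. (2024) use quantum circuits to accelerate the evaluation of a DeepONet. Wu et al. (2026) use separate Branch and Trunk circuits. They bound the total error through the circuit errors and a classical truncation with one term per qubit. Both models keep the linear reconstruction step. QuanONet was introduced by Wang et al. (2025), and [WXZY, Theorem 3] is the closest predecessor of our results.

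### 2.3 Expressivity of Quantum Measurements

Quantum models with Hamiltonian encodings are Fourier sums over eigenvalue differences (Schuld et al., 2021). Golomb and turnpike encodings give large difference sets, of size up to order $p^2$ (Peters and Schuld, 2023; Holzer and Turkalj, 2024). The idea of obtaining quadratically many frequencies with an unrestricted observable is therefore known. Mhiri et al. (2024) show that the available coefficients can nevertheless be very small. Yu et al. (2024) and Gonon and Jacquier (2025) prove rates for circuits approximating a single function. In operator approximation, one Trunk and one spectrum must serve a whole class of outputs.

Cheng et al. (2016) bound the fat-shattering dimension of measurements at margin $\varepsilon$ by $O(p/\varepsilon^2)$. Lemma 10(ii) below is a bound of the same kind. Our refinement for radii close to the output bound uses the discrepancy theorem of Kyng et al. (2020), which builds on Marcus et al. (2015), together with ridge leverage scores (Alaoui and Mahoney, 2015).

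Our upper bounds use the random-subspace method of Kashin (1977) and Figiel et al. (1977). We apply it in dual form, as in the Kashin representations of Lyubarskii and Vershynin (2010).

## 3 Preliminaries

### 3.1 The QuanONet Model

Let $K_1$ be a compact subset of a Banach space, let $D_2\subset[0,1]^d$ be compact, and let $\mathscr G:K_1\to \mathrm C(D_2)$ be continuous, with real-valued outputs. Write $\|\mathscr G\|_\infty=\sup_{u,y}|\mathscr G(u)(y)|$.

Let $\Lambda$ be a real diagonal $p\times p$ matrix. A *QuanONet with spectrum $\Lambda$* is a map
$$
\mathscr Q(u)(y)=t(y)^\dagger M(u)\,t(y)+b_0,\qquad M(u)=B(u)\Lambda B(u)^\dagger .
$$
Here $B:K_1\to \mathrm U(p)$ is continuous, $t$ is a continuous map from $D_2$ to the unit sphere of $\mathbb C^p$, and $b_0\in\mathbb R$. The first term equals $\langle M(u),D(y)\rangle_F$ for the density matrix $D=tt^\dagger$.

**Theorem 1 (Universal Approximation, [WXZY, Theorem 3 and its proof])** *Every continuous sum $\sum_{k=1}^N b_k(u)z_k(y)$ is a QuanONet in every dimension $p\ge N+2$, with a spectrum $\{\lambda,-\lambda,0,\dots,0\}$ for $\lambda$ large enough. Hence QuanONets approximate every $\mathscr G$ uniformly.*

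We work mainly with the spectra
$$
\Lambda_{p,r,R}=\operatorname{diag}(R I_r,\,-R I_r,\,0_{p-2r}),\qquad 1\le r\le p/2,\quad R>0 .
$$
Theorem 1 uses $r=1$. On a qubit register, $r=p/2$ corresponds to measuring $R\sigma_z$ on one qubit.

### 3.2 Framework for the Approximation Error

The common modulus of continuity of the outputs is
$$
\omega(h)=\sup\{|\mathscr G(u)(y)-\mathscr G(u)(y')|:\ u\in K_1,\ \|y-y'\|_\infty\le h\}.
$$
By compactness, $\omega(h)\to0$ as $h\to0$.

For $s>0$ put $\ell=\lceil s\rceil-1$. The Hölder ball $\mathcal F^s$ consists of the $f\in \mathrm C^\ell([0,1]^d)$ whose derivatives of orders $0,\dots,\ell$ are bounded by $1$ in modulus, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $1$. Define
$$
E_s(\Lambda)=\sup_{K_1,\ \mathscr G:K_1\to\mathcal F^s}\ \ \inf_{\mathscr Q\text{ with spectrum }\Lambda}\|\mathscr G-\mathscr Q\|_\infty .
$$
The set $\mathcal F^s$ is compact in the uniform norm, so its identity map is one of the admissible operators. The corresponding error for DeepONets of latent dimension $p$ has order $p^{-s/d}$.

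Throughout, $\alpha=s/d$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $s$ and $d$ unless stated otherwise.

## 4 Methodology

We first state the approximation theorems, then describe the construction behind them, and finally compare the models. All proofs are in Appendix B.

### 4.1 Theoretical Results

The first result assumes no more about the operator than Theorem 1 does.

**Theorem 2 (Quantitative Universal Approximation)** *There is a constant $C=C(d)$ with the following property. Let $\mathscr G$ be continuous and let $i,n\ge0$ be integers. Suppose that $p$ is even, $R>0$, and*
$$
p\ge C(2^{id}+2^{nd}),\qquad R\ge\|\mathscr G\|_\infty+C\sum_{j=0}^{n-1}2^{jd/2}\,\omega(2^{1-i-j}).
$$
*Then some QuanONet with spectrum $\Lambda_{p,p/2,R}$ and zero bias satisfies*
$$
\|\mathscr G-\mathscr Q\|_\infty\le\omega(2^{1-i-n}).
$$

Taking $i=n$ as large as possible gives error $\omega(C'p^{-2/d})$. Classical interpolation with $p$ terms works at scale $p^{-1/d}$. Our main theorem shows that both this gain and its cost in spectral radius are optimal on Hölder classes.

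**Theorem 3 (Sharp Trade-off between Dimension, Rank and Spectral Radius)** *There are constants $c_0,C_0>0$ with the following property. Let $1\le r\le p/2$ and $R\ge1$. Put $\xi=(R-1)r^{\alpha}$ and $E=E_s(\Lambda_{p,r,R})$, and consider the condition*
$$
R-1\ge C_0\,r^{-\min(s,1)/d}. \tag{1}
$$

*(a) Let $s<d/2$. If $s\le1$ or (1) holds, then*
$$
E\asymp r^{-\alpha}\max\Big\{p^{-\alpha},\ (1+\xi)^{-2\alpha/(1-2\alpha)}\Big\}.
$$

*(b) If $s>d/2$ and (1) holds, then $E\asymp(pr)^{-\alpha}$. The same is true for $s=d/2$ if, in addition, $\xi\ge C_0\log_2p$.*

*(c) If $\xi\le c_0$, then $E\gtrsim r^{-\alpha}$. If also $s\le1$, then $E\asymp r^{-\alpha}$.*

*The lower bounds do not require (1), and they hold for every spectrum of rank at most $2r$ and norm at most $R$. Every spectrum of size $p$ satisfies $E_s(\Lambda)\gtrsim p^{-2\alpha}$.*

For fixed $R>1$ and $r=p/2$, the side conditions in (a) and (b) hold for all large $p$. This gives the rate at every smoothness.

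**Corollary 4 (Threshold for Quadratic Capacity)** *Fix $R>1$ and let $p$ be even. With constants that may also depend on $R$,*
$$
E_s(\Lambda_{p,p/2,R})\ \asymp\ \inf_{\|\Lambda\|\le R}E_s(\Lambda)\ \asymp\
\begin{cases}p^{-2s/d},& s\ge d/4,\\[2pt] p^{-s/(d-2s)},& s<d/4,\end{cases}
$$
*where the infimum is over spectra of size $p$.*

*For $s>d/4$, the rate $p^{-2s/d}$ persists along a sequence of radii tending to $1$. For $s<d/4$, the smallest radius that gives this rate has order $p^{1/2-2s/d}$.*

The experiments of [WXZY] mostly measure a sum of Pauli operators. Its spectrum can be treated in the same way.

**Corollary 5 (Sum of Local Pauli Operators)** *Let $H_n=\sum_{i=1}^n\sigma_z^{(i)}$ and $p=2^n$. Then*
$$
E_s(H_n)\asymp\begin{cases}p^{-2s/d},& s\ge d/4,\\[2pt] (p\log p)^{-s/(d-2s)},& s<d/4.\end{cases}
$$

These gains depend on regularity. They do not come from an ability to reproduce an arbitrary sum of order $p^2$ separable terms.

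**Theorem 6 (Capacity without Regularity)**

*(a) Let $b:K_1\to\mathbb R^N$ and $z:D_2\to\mathbb R^N$ be continuous, with $1\le N\le2p-3$. Then $b(u)\cdot z(y)$ is a QuanONet with spectrum $\Lambda_{p,1,R}$ and zero bias, for every positive $R\ge\sup|b|\,\sup|z|$.*

*(b) For each $N\ge1$ there is such an $N$-term operator $\mathscr G_N$, with $D_2=[0,1]$ and $\|\mathscr G_N\|_\infty=1$, for which the following holds with every spectrum of size $p$. If $N\ge2p-2$, no QuanONet equals $\mathscr G_N$. If $N\ge16p$, every QuanONet has error at least $1$.*

### 4.2 The Localized Frame Construction

The structure that QuanONet can exploit is locality in the coordinate.

**Theorem 7 (Exact Representation of Localized Frames)** *Let*
$$
\mathscr F(u)(y)=\sum_{k=1}^Ja_k(u)\varphi_k(y)+\sum_{k=1}^Jb_k(u)\cdot z_k(y), \tag{2}
$$
*where all maps are continuous and:*

1. *$\varphi_k\ge0$, $\sum_k\varphi_k=1$ and $|a_k|\le A$;*
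2. *$b_k$ and $z_k$ take values in $\mathbb R^m$, $m\ge1$, with $|b_k|\le\beta$ and $|z_k|\le1$;*
3. *the indices are divided into $\chi$ colours so that, at each $y$, at most one $z_k(y)$ of each colour is nonzero.*

*Then $\mathscr F$ is a QuanONet with spectrum $\Lambda_{p,r,R}$ and zero bias whenever*
$$
r\ge2J,\qquad p\ge1028\,\chi(J+m),\qquad R\ge A+1024\,\chi\beta .
$$

One block of the Trunk state records the active patches $k$. A second block, shared by all patches, carries the local features $z_k(y)$. The observable couples the two blocks through a matrix with one row per patch.

Placing $b_k$ directly in row $k$ could give a matrix of norm $\beta\sqrt J$, because the rows may be parallel. We instead embed the features of each patch in the shared block by a separate random map. The rows can then be chosen, for all inputs, so that the whole matrix has norm $O(\beta)$. This is why the bound on $R$ involves neither $J$ nor $m$.

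### 4.3 Comparative Analysis of Expressivity and Constraints

Table 1: Optimal error on $\mathcal F^s$ at latent dimension $p$.

| Model | $s<d/4$ | $s\ge d/4$ |
|---|---|---|
| DeepONet, or its embedding by Theorem 1 | $p^{-s/d}$ | $p^{-s/d}$ |
| QuanONet, fixed radius $R>1$ | $p^{-s/(d-2s)}$ | $p^{-2s/d}$ |
| QuanONet, unrestricted radius | $p^{-2s/d}$ | $p^{-2s/d}$ |

**Spectral degeneracy.** [WXZY] propose the dimension of the unitary orbit as a measure of capacity and recommend non-degenerate spectra. The orbit of $\Lambda_{p,r,R}$ has dimension $4pr-6r^2\asymp pr$, so Theorem 3 confirms this measure for these spectra at large radius. Non-degeneracy is not needed for the optimal rate, since two distinct eigenvalues already attain it.

**Spectral radius.** [WXZY] observe that accuracy levels off once the radius covers the range of the outputs. At the level of optimal rates, this holds for $s\ge d/4$ and fails for $s<d/4$. Some excess is always necessary: at $R=1$, Theorem 3(c) rules out any improvement on the classical rate.

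**Distinct frequencies.** Consider a Trunk $t_j(y)=p^{-1/2}e^{\mathrm i\omega_jy}$ with distinct frequency differences. Each nonzero frequency has a coefficient $M_{jk}/p$, of modulus at most $R/p$. Representing a cosine of unit amplitude therefore requires $R\ge p/2$. The localized construction keeps $R$ bounded when $s\ge d/4$, so $O(\varepsilon^{-2})$ shots estimate an output value with standard deviation $\varepsilon$.

## 5 Conclusion and Outlook

**Capacity.** QuanONet has linear capacity for unrestricted separable sums. On Hölder outputs, with fixed radius $R>1$, it matches a DeepONet of latent dimension of order $p^2$ when $s\ge d/4$, and of order $p^{d/(d-2s)}$ otherwise.

**Remaining questions.** Theorem 3 does not determine the error for $s>1$ when (1) fails. It also leaves the transition between parts (b) and (c) open for $s\ge d/2$. Neither gap affects Corollaries 4 and 5. The random maps in Theorem 7 are not explicit, and the gate complexity of the construction remains to be studied.

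## Appendix A. Nomenclature

| Symbol | Description |
|---|---|
| $p$, $2r$, $R$ | Dimension, rank and norm of the observable |
| $s$, $d$, $\alpha$ | Output smoothness, coordinate dimension, and $s/d$ |
| $J$, $m$, $\chi$ | Numbers of patches, features per patch, and colours |
| $\lvert\cdot\rvert$, $e_k$ | Euclidean norm and standard basis vectors |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$, $\Vert\cdot\Vert_*$ | Operator, Frobenius and trace norms |
| $s_j(X)$ | The $j$-th largest singular value of $X$ |

## Appendix B. Proofs of the Approximation Theorems

### B.1 Mathematical Preliminaries

We use three published results.

**Gaussian estimates** (see Davidson and Szarek, 2001). Let $G$ be an $L\times h$ matrix, $h\le L$, with independent $N(0,1/L)$ entries. Then
$$
\mathbb E s_h(G)\ge1-\sqrt{h/L},\qquad \mathbb E\|G\|\le1+\sqrt{h/L}.
$$
If $\Phi$ is $\lambda$-Lipschitz in the Frobenius norm, then $\mathbb P(\Phi(G)-\mathbb E\Phi(G)>\tau)\le e^{-L\tau^2/(2\lambda^2)}$.

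**Sign patterns** (Warren, 1968). Any $N$ real polynomials of degree at most $k$ in $v\le N$ variables realize at most $(4ekN/v)^v$ sign vectors in $\{\pm1\}^N$. Since $8ex<2^x$ for $x\ge8$, it follows that
$$
\text{if $N$ quadratic polynomials in $v$ variables realize all of $\{\pm1\}^N$, then } N<8v. \tag{3}
$$

**Rank-one discrepancy** (Kyng et al., 2020, Corollary 1.6). For finitely many vectors $v_i\in\mathbb C^p$, there are signs $\sigma_i$ such that
$$
\Big\|\sum_i\sigma_iv_iv_i^\dagger\Big\|\le4\Big\|\sum_i|v_i|^2v_iv_i^\dagger\Big\|^{1/2}. \tag{4}
$$

We also need to pass from one spectrum to another.

**Lemma 8 (Compression)** *If $\Lambda_0=V^\dagger\Lambda V$ for an isometry $V$, then every QuanONet with spectrum $\Lambda_0$ is also one with spectrum $\Lambda$. This applies to $\Lambda_0=\Lambda_{p_0,r_0,R}$ and $\Lambda=\Lambda_{p,r,R}$ whenever $r_0\le r$ and $p_0-r_0\le p/2$.*

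**Proof** Given $B_0$ and $t_0$, set $B=VB_0V^\dagger+I-VV^\dagger$ and $t=Vt_0$. Then $B$ is unitary and $B^\dagger t=VB_0^\dagger t_0$, so the output is unchanged.

For the second claim, keep $r_0$ eigenvectors of $\Lambda$ of each sign. Pair the remaining eigenvectors of opposite signs and take the normalized sum of each pair. Together with a basis of the kernel, these give $p-r-r_0\ge p_0-2r_0$ further orthonormal vectors. The compression of $\Lambda$ to all the chosen vectors is diagonal, and it vanishes on the further ones. ■

### B.2 Proof of Theorem 7

**Lemma 9 (Simultaneous Encoding in a Contraction)** *Let $L=512(J+m)$. There are matrices $Z_1,\dots,Z_J\in\mathbb R^{L\times m}$ with $\|Z_k\|\le1$, and a continuous map $W$ from $\{b\in(\mathbb R^m)^J:\max_k|b_k|\le1\}$ to $\mathbb R^{J\times L}$, such that*
$$
\|W(b)\|\le1,\qquad e_k^\top W(b)Z_k=b_k^\top/1024\quad(1\le k\le J).
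$$

**Proof** *Step 1: unit vectors.* Let $G_1,\dots,G_J$ be independent $L\times m$ matrices with independent $N(0,1/L)$ entries. With probability at least $1-Je^{-L/8}>1/2$, all of them have norm at most $2$.

Fix a set $\mathcal I$ of $h$ indices and unit vectors $v_k$ for $k\in\mathcal I$. The matrix $Y=[G_kv_k]_{k\in\mathcal I}$ has independent $N(0,1/L)$ entries, so $\mathbb E\|Y\|_*\ge7h/8$. The trace norm is $\sqrt h$-Lipschitz. Hence
$$
\mathbb P(\|Y\|_*<3h/4)\le e^{-hL/128}=e^{-4h(J+m)}.
$$
The unit sphere of $\mathbb R^m$ has a $1/8$-net with at most $17^m$ points. The probability that this event occurs for some nonempty $\mathcal I$ and some choice of net points is at most
$$
\sum_{h\ge1}\big(J\,17^me^{-4(J+m)}\big)^h\le\sum_{h\ge1}e^{-4h}<1/2 .
$$
Fix matrices outside both exceptional events. Replacing unit vectors by nearest net points changes each column of $Y$ by at most $1/4$, and so changes $\|Y\|_*$ by at most $h/4$. Thus, for every $\mathcal I$ and all unit vectors,
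$$
\|Y\|_*\ge h/2,\qquad\|Y\|_F\le2\sqrt h .
$$
Suppose exactly $q$ singular values of $Y$ are at least $1/4$. By Cauchy–Schwarz, $h/2\le2\sqrt{qh}+h/4$. So $q\ge h/64$, that is,
$$
s_{\lceil h/64\rceil}(Y)\ge1/4. \tag{5}
$$

*Step 2: arbitrary vectors.* Let $v_1,\dots,v_J\in\mathbb R^m$, and let $\rho_1\ge\dots\ge\rho_J$ be their lengths in decreasing order. Put $X=[G_kv_k]_{k\le J}$. The columns belonging to the $h$ longest vectors form a matrix $Y\Delta$, where $Y$ is as in Step 1 and $\Delta$ is diagonal with entries at least $\rho_h$. By (5), $s_{\lceil h/64\rceil}(X)\ge\rho_h/4$.

Sum over $h$, noting that each singular value appears at most $64$ times. With $Z_k=G_k/2$ we obtain
$$
\big\|[Z_1v_1,\dots,Z_Jv_J]\big\|_*\ge\frac1{512}\sum_k|v_k|. \tag{6}
$$

*Step 3: duality and continuity.* Define the linear map $T(W)=(1024\,Z_k^\top W^\top e_k)_{k\le J}$. The image of $\{\|W\|\le1/2\}$ is compact and convex. Its support function at $v$ is $512\|[Z_kv_k]_k\|_*$. By (6), this image contains $\{\max_k|b_k|\le1\}$.

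In particular, $T$ has a linear right inverse $T^+$. For each $b'$ in the latter set, choose $W'$ with $T(W')=b'$ and $\|W'\|\le1/2$. The map $b\mapsto W'+T^+(b-b')$ is a right inverse of $T$, and its values have norm at most $1$ near $b'$. Combine finitely many of these maps by a partition of unity. Convex combinations preserve both properties. ■

**Proof of Theorem 7** Write $a_k=A\hat a_k$ and $b_k=\beta\hat b_k$. If $A$ or $\beta$ vanishes, take the corresponding normalized maps to be zero. Let $L$, $Z_k$ and $W$ be as in Lemma 9.

*The local part.* Form $\widetilde W(u)\in\mathbb R^{J\times\chi L}$ by placing row $k$ of $W(\hat b(u))$ in the column block belonging to the colour of $k$. After a permutation of rows, this matrix is block diagonal, and its blocks are submatrices of $W(\hat b(u))$. Hence $\|\widetilde W(u)\|\le1$. Define
$$
x(y)=\sum_k|z_k(y)|^{1/2}e_k,\qquad w(y)=\bigoplus_{c=1}^{\chi}\ \sum_{k\text{ of colour }c}\frac{Z_kz_k(y)}{|z_k(y)|^{1/2}},
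$$
where a quotient is zero if $z_k(y)=0$. These maps are continuous. Since at most one index of each colour is active,
$$
|x|^2\le\chi,\qquad|w|^2\le\chi,\qquad x^\top\widetilde Ww=\frac1{1024}\sum_k\hat b_k\cdot z_k. \tag{7}
$$

*The observable.* The dilation of Halmos (1950),
$$
U=\begin{pmatrix}\widetilde W&(I-\widetilde W\widetilde W^\top)^{1/2}\\(I-\widetilde W^\top\widetilde W)^{1/2}&-\widetilde W^\top\end{pmatrix},
$$
is orthogonal and continuous in $u$. Let $V=[I_J\ \ 0]\,U$ consist of its first $J$ rows. In dimension $p_0=4J+\chi L+1$, set
$$
M(u)=R\left[\ \bigoplus_{k=1}^J\begin{pmatrix}\hat a_k&\sqrt{1-\hat a_k^2}\\\sqrt{1-\hat a_k^2}&-\hat a_k\end{pmatrix}\ \oplus\ \begin{pmatrix}0&V\\V^\top&0\end{pmatrix}\ \oplus\ 0\ \right].
$$
Each $2\times2$ block is $\sigma_z$ conjugated by the rotation through $\frac12\arccos\hat a_k$. The next block is the conjugate, by $I_J\oplus U^\top$, of a constant matrix. That matrix has eigenvalues $\pm1$ with multiplicity $J$ each and $0$ with multiplicity $\chi L$. Therefore $M=B\Lambda_{p_0,2J,R}B^\dagger$ with $B$ continuous.

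*The state.* Put $\gamma^2=512\beta/R$ and
$$
t(y)=\sqrt{A/R}\ \bigoplus_k\binom{\sqrt{\varphi_k(y)}}{0}\ \oplus\ \gamma\begin{pmatrix}x(y)\\w(y)\\0_J\end{pmatrix}\ \oplus\ t_*(y).
$$
By (7), the first two parts have total squared norm at most $(A+1024\chi\beta)/R\le1$. Choose the scalar $t_*(y)\ge0$ so that $|t(y)|=1$. Then $t$ is continuous, and
$$
t^\dagger Mt=A\sum_k\hat a_k\varphi_k+2R\gamma^2\,x^\top\widetilde Ww=\mathscr F .
$$
Finally, $2J\le r$ and $p_0-2J\le514\chi(J+m)\le p/2$. Lemma 8 completes the proof. ■

### B.3 Proof of Theorem 6

**Proof** (a) If $z\equiv0$, replace $b$ by $0$. After rescaling, we may assume $|z|\le1$ and $|b|\le R$. Pad with zeros so that $N=2p-3$. Identify $\mathbb R^{N+1}$ with $\mathbb C^{p-1}$, so that the real inner product is the real part of the Hermitian one. Set
$$
\tilde b=\big(b/R,\ \sqrt{1-|b|^2/R^2}\big),\qquad\tilde z=(z,0),\qquad c=\Big(\tfrac12+\tfrac12\sqrt{1-|z|^2}\Big)^{1/2},
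$$
$$
M=R\begin{pmatrix}0&\tilde b^\dagger\\\tilde b&0\end{pmatrix},\qquad t=\binom{c}{\tilde z/(2c)}.
$$
Since $4c^2(1-c^2)=|z|^2$, we have $|t|=1$. Also $t^\dagger Mt=R\operatorname{Re}(\tilde b^\dagger\tilde z)=b\cdot z$.

The unit vector $\tilde b$ lies in a closed hemisphere, which is contractible. The first-column bundle $\mathrm U(p-1)\to S^{2p-3}$ therefore has a continuous section over it. So $\tilde b(u)=U(u)e_1$ with $U$ continuous and unitary. Thus $M$ is the conjugate, by $1\oplus U(u)$, of a constant matrix with spectrum $\Lambda_{p,1,R}$.

(b) Let $z:[0,1]\to[-1,1]^N$ be a continuous surjection. Let $K_1$ be the unit ball of $\ell_1^N$, and put $\mathscr G_N(u)(y)=u\cdot z(y)$.

Suppose that $N\ge2p-2$ and $\mathscr Q=\mathscr G_N$. The output is not constant, so $\Lambda$ is not scalar. Since $\mathscr G_N(0)=0$, every $D(y)$ lies in
$$
\mathcal Z=\{D\in\mathbb CP^{p-1}:\operatorname{Tr}(M(0)D)+b_0=0\}.
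$$
This is the zero set of a nonconstant real-analytic function on a connected manifold of dimension $2p-2$, so it has measure zero. Its image under the smooth map
$$
D\mapsto\big(\operatorname{Tr}(M(e_i)D)+b_0\big)_{i\le2p-2}\in\mathbb R^{2p-2}
$$
also has measure zero. But that image contains $[-1,1]^{2p-2}$, a contradiction.

Now suppose the error is less than $1$. Evaluate at points $y$ where $z(y)$ is a vertex of the cube. The $N$ quadratic polynomials $t\mapsto t^\dagger M(e_i)t+b_0$, in $2p$ real variables, then realize every sign vector. By (3), $N<16p$. ■

### B.4 Multiscale Expansion and Proof of Theorem 2

We construct approximations of the form (2). For $\nu\in\{0,\dots,2^j\}^d$, define the hat function
$$
\varphi_{j,\nu}(y)=\prod_{l=1}^d(1-|2^jy_l-\nu_l|)_+ ,
$$
and discard those that vanish on $D_2$. At each level $j$ the hats sum to one. Two distinct hats of the same level, with indices congruent modulo $2$, are never positive at the same point.

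Fix a starting level $i$. For $j\ge i$ we choose polynomials $T_{j,\nu}(u)$, continuous in $u$, and nonincreasing numbers $\delta_j$ such that
$$
|\mathscr G(u)(y)-T_{j,\nu}(u)(y)|\le\delta_j\quad\text{for }y\in D_2\text{ with }\varphi_{j,\nu}(y)>0. \tag{8}
$$

- **General outputs.** Let $T_{j,\nu}(u)$ be the value of $\mathscr G(u)$ at a fixed point of $D_2$ where the hat is positive. Take $\delta_j=\omega(2^{1-j})$.
- **Outputs in $\mathcal F^s$.** At level $i$ use the same constants, with $\delta_i=C2^{-i\min(s,1)}$. For $j>i$ use the Taylor polynomial of degree $\ell$ at $2^{-j}\nu$, with $\delta_j=C2^{-js}$. These polynomials are continuous in $u$: by Arzelà–Ascoli, uniform convergence within $\mathcal F^s$ implies convergence in $\mathrm C^\ell$.

Put $\mathscr F_j=\sum_\nu\varphi_{j,\nu}T_{j,\nu}$. Then $\|\mathscr G-\mathscr F_j\|_\infty\le\delta_j$, and
$$
\mathscr F_{j+1}-\mathscr F_j=\sum_{\nu,\mu}\varphi_{j+1,\nu}\,\varphi_{j,\mu}\,(T_{j+1,\nu}-T_{j,\mu}).
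$$
Keep only the pairs of hats whose product does not vanish on $D_2$. Expand each polynomial difference in monomials of $2^{j+1}y-\nu$.

The coefficients of this expansion are $O(\delta_j)$. For constants, this follows from (8) at a common point. In the Hölder case, both hats are positive inside a dyadic subcube of $[0,1]^d$ with side $2^{-j-1}$ and vertex $2^{-j-1}\nu$. The difference is at most $2\delta_j$ there. After rescaling, equivalence of norms on polynomials of degree at most $\ell$ gives the bound.

Thus, for $0\le j<n$,
$$
\mathscr F_{i+j+1}-\mathscr F_{i+j}=\sum_{\psi\in\Psi_j}c_\psi(u)\psi(y),\qquad|\psi|\le1,\quad|c_\psi|\lesssim\delta_{i+j}.
$$
At most a constant number $C_1$ of members of $\Psi_j$ are nonzero at any point. Enumerate the hats of level $i$ as $\varphi_1,\dots,\varphi_J$. For each $k$, only $O(2^{jd})$ members of $\Psi_j$ satisfy $\varphi_k\psi\not\equiv0$.

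Set
$$
\Gamma=\sum_{j=0}^{n-1}2^{jd/2}\delta_{i+j},\qquad w_j^2=\frac{2^{jd/2}\delta_{i+j}}{C_1\Gamma},
$$
omitting levels with $\delta_{i+j}=0$, which contribute nothing. Define
$$
z_k=(w_j\varphi_k\psi)_{j,\psi},\qquad b_k=(c_\psi/w_j)_{j,\psi},
$$
where $\psi\in\Psi_j$ ranges over the members with $\varphi_k\psi\not\equiv0$. Pad these vectors with zeros to a common length $m\ge1$. Then
$$
|z_k|^2\le C_1\sum_jw_j^2\le1,\qquad|b_k|^2\lesssim\sum_j2^{jd}\delta_{i+j}^2/w_j^2=C_1\Gamma^2 .
$$
Since $\sum_k\varphi_k=1$, we have $\sum_kb_k\cdot z_k=\mathscr F_{i+n}-\mathscr F_i$. Colour the hats by their indices modulo $2$. Then $\mathscr F_{i+n}$ has the form (2), with
$$
J\le2^{(i+1)d},\qquad m\lesssim2^{nd},\qquad\chi=2^d,\qquad A=\|\mathscr G\|_\infty,\qquad\beta\lesssim\Gamma. \tag{9}
$$

**Proof of Theorem 2** Use the construction for general outputs, whose constants depend only on $d$. By (9), Theorem 7 applies to $\mathscr F_{i+n}$ with $r=p/2$ when $C$ is large enough. The error is at most $\delta_{i+n}=\omega(2^{1-i-n})$. ■

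### B.5 Proof of Theorem 3

**Proof of the upper bounds** Put $S_n=\sum_{j=0}^{n-1}2^{jd(1/2-\alpha)}$. We claim that there is $C_2\ge1$ such that, for every $n\ge1$,
$$
p\ge C_22^{nd}\ \text{ and }\ R-1\ge C_2\big(r^{-\min(s,1)/d}+r^{-\alpha}S_n\big)\quad\Longrightarrow\quad E\lesssim(r2^{nd})^{-\alpha}. \tag{10}
$$

Let $C_*=1028\cdot4^d$, and suppose first that $r\ge C_*$. Choose the largest $i$ with $C_*2^{id}\le r$, so that $2^{id}\asymp r$. By (9), $1028\chi J\le r\le p/2$. For large $C_2$ we also have $1028\chi m\le p/2$. Moreover, $A\le1$ and
$$
\Gamma\lesssim r^{-\min(s,1)/d}+r^{-\alpha}S_n .
$$
Theorem 7 therefore represents $\mathscr F_{i+n}$, whose error is at most $\delta_{i+n}\asymp(r2^{nd})^{-\alpha}$.

If $r<C_*$, take $i=0$. Concatenating the terms of (2) writes $\mathscr F_n$ as $b\cdot z$ with $O(2^{nd})$ terms and $\sup|b|\sup|z|\lesssim S_n$. For large $C_2$, Theorem 6(a) and Lemma 8 represent it with spectrum $\Lambda_{p,r,R}$. Since $r\asymp1$, this proves (10).

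The zero function is a QuanONet, so $E\le1$ always. If $s\le1$ and $r\ge C_*$, the construction above with $n=0$, $m=1$ and $\beta=0$ works for every $R\ge1$ and has error at most $\delta_i\asymp r^{-\alpha}$. Consequently,
$$
E\lesssim r^{-\alpha}\qquad\text{for }s\le1\text{ and all }r\ge1,\ R\ge1. \tag{11}
$$
This proves the upper bound in (c). It also proves the upper bound in (a) when $s\le1$ and (1) fails, because then $\xi<C_0$.

Now assume (1). Take $C_0=2C_2$ if $\alpha\le1/2$, and $C_0=2C_2\sup_nS_n<\infty$ if $\alpha>1/2$. Condition (1) implies $\xi\ge C_0$. We may assume $p\ge C_22^d$, since otherwise $E\le1\lesssim(pr)^{-\alpha}$. Let $n\ge1$ be the largest integer with
$$
C_22^{nd}\le p,\qquad2C_2S_n\le\xi .
$$
Together with (1), these inequalities give the hypotheses of (10).

If $\alpha<1/2$, then $S_n\asymp2^{nd(1/2-\alpha)}$. Maximality gives $2^{nd}\gtrsim\min\{p,\xi^{2/(1-2\alpha)}\}$, which proves the upper bound in (a).

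Under the hypotheses of (b), the second constraint on $n$ follows from the first. For $\alpha=1/2$ this uses $S_n=n\le\log_2p$. Hence $2^{nd}\asymp p$, which proves the upper bound in (b). ■

For the lower bounds, fix a smooth function $\theta$ with compact support in $(-\frac12,\frac12)^d$, with $0\le\theta\le1$ and $\theta(0)=1$. For an integer $q\ge1$, divide $[0,1]^d$ into $N=q^d$ equal cubes with centres $y_i$. For $\sigma\in\{\pm1\}^N$, set
$$
\varepsilon=c_1N^{-\alpha},\qquad g_\sigma(y)=\varepsilon\sum_{i=1}^N\sigma_i\,\theta(q(y-y_i)),\qquad f_\sigma=1-\varepsilon+g_\sigma .
$$
The bumps have disjoint supports. For a sufficiently small constant $c_1\le1$, all $g_\sigma$ and $f_\sigma$ belong to $\mathcal F^s$.

**Lemma 10 (Three Obstructions)** *Let $r\ge1$ and $R\ge1$. Suppose that $\Lambda$ has size $p$, rank at most $2r$ and norm at most $R$, and that $E_s(\Lambda)<\varepsilon/2$. Then*

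*(i) $N<32pr$;*

*(ii) $\sqrt N\,\varepsilon\le2\|\Lambda\|_F$;*

*(iii) $\sqrt N\,\varepsilon\le360\sqrt r\,(R-1+3\varepsilon)$.*

**Proof** Let $\mathscr Q$ approximate the identity of $\mathcal F^s$ within $\varepsilon/2$, and put $t_i=t(y_i)$.

(i) Every $M(f)$ equals $V\Lambda'V^\dagger$, where $\Lambda'$ is the fixed nonzero part of $\Lambda$ and $V$ has at most $4pr$ real coordinates. The quantities $t_i^\dagger V\Lambda'V^\dagger t_i+b_0$ are quadratic polynomials in these coordinates. The inputs $g_\sigma$ realize all sign vectors, so (3) applies.

(ii) Average over uniformly random $\sigma$. The bias contributes zero, and $\mathbb E\|\sum_i\sigma_it_it_i^\dagger\|_F^2=N$. Thus
$$
\frac{N\varepsilon}2\le\mathbb E\sum_i\sigma_i\mathscr Q(g_\sigma)(y_i)=\mathbb E\operatorname{Tr}\Big(M(g_\sigma)\sum_i\sigma_it_it_i^\dagger\Big)\le\|\Lambda\|_F\sqrt N .
$$

(iii) We may assume $b_0\le0$. Otherwise, replace $\mathscr Q(f)$ by $-\mathscr Q(-f)$, which preserves the error, rank and norm. Write
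$$
M_\sigma=M(f_\sigma),\qquad P_\sigma=RI-M_\sigma,\qquad S=\sum_it_it_i^\dagger,\qquad\tau=R-1+3\varepsilon .
$$
Then $0\preceq P_\sigma\preceq2RI$ and $t_i^\dagger P_\sigma t_i=R+b_0-\mathscr Q(f_\sigma)(y_i)\le\tau$. Hence
$$
\operatorname{Tr}(P_\sigma S)\le N\tau\quad\text{for all }\sigma. \tag{12}
$$

*Normalizing the states.* Fix one sign vector $\sigma^0$, and let $\Pi_0$ project onto the range of $M_{\sigma^0}$. Since $P_{\sigma^0}\succeq R(I-\Pi_0)$, inequality (12) gives $\operatorname{Tr}((I-\Pi_0)S)\le N\tau/R$. Put
$$
\mu=\frac{N\tau}{Rr},\qquad v_i=(S+\mu I)^{-1/2}t_i .
$$
The matrix $\sum_iv_iv_i^\dagger=S(S+\mu I)^{-1}$ is bounded above by both $I$ and $S/\mu$. Split its trace between $\Pi_0$ and $I-\Pi_0$ to obtain
$$
\sum_i|v_i|^2\le2r+r=3r .
$$
So the set $\mathcal I=\{i:|v_i|^2\le6r/N\}$ has at least $N/2$ elements.

*Choosing the signs.* Apply (4) to $(v_i)_{i\in\mathcal I}$, and extend the resulting signs arbitrarily to $\sigma\in\{\pm1\}^N$. With $\vartheta=4\sqrt{6r/N}$, the matrix $X=\sum_{i\in\mathcal I}\sigma_it_it_i^\dagger$ satisfies
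$$
-\vartheta(S+\mu I)\preceq X\preceq\vartheta(S+\mu I). \tag{13}
$$

*Comparing two inputs.* Since $f_\sigma(y_i)-f_{-\sigma}(y_i)=2\varepsilon\sigma_i$, we have
$$
\operatorname{Tr}\big((M_\sigma-M_{-\sigma})X\big)\ge|\mathcal I|\,\varepsilon\ge N\varepsilon/2 .
$$
Let $\Pi$ project onto the sum of the ranges of $M_\sigma$ and $M_{-\sigma}$. It has rank at most $4r$ and commutes with both matrices. Therefore
$$
M_\sigma-M_{-\sigma}=\Pi P_{-\sigma}-\Pi P_\sigma,\qquad0\preceq\Pi P_{\pm\sigma}\preceq P_{\pm\sigma},\qquad\operatorname{Tr}(\Pi P_{\pm\sigma})\le8rR .
$$
By (12) and (13),
$$
|\operatorname{Tr}(\Pi P_{\pm\sigma}X)|\le\vartheta(N\tau+8rR\mu)=9\vartheta N\tau .
$$
Thus $N\varepsilon/2\le18\vartheta N\tau$, which gives $\sqrt N\varepsilon\le144\sqrt{6r}\,\tau\le360\sqrt r\,\tau$. ■

**Proof of the lower bounds** Every interval $[x,2^dx]$ with $x\ge1$ contains a $d$-th power. If such an $N$ violates a conclusion of Lemma 10, then $E_s(\Lambda)\ge c_1N^{-\alpha}/2$.

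Choosing $N\asymp pr$ with $N\ge32pr$ gives $E_s(\Lambda)\gtrsim(pr)^{-\alpha}$. This is the lower bound in (b) and the first lower bound in (a). Taking $r=p$ in the lemma gives $E_s(\Lambda)\gtrsim p^{-2\alpha}$ for every spectrum.

If $N\ge2160^2r$, the term $3\varepsilon$ in (iii) can be absorbed on the left. Conclusion (iii) then implies
$$
(N/r)^{1/2-\alpha}\le(720/c_1)\,\xi. \tag{14}
$$
For $\alpha<1/2$, this is violated by some $N\ge2160^2r$ with $N\asymp r(1+\xi)^{2/(1-2\alpha)}$. That gives the second lower bound in (a).

For any $\alpha$, choose $N\ge2160^2r$ with $N\asymp r$. The left side of (14) is then bounded below by a positive constant. So (14) fails when $\xi\le c_0$ and $c_0$ is small enough. This proves the lower bound in (c). ■

### B.6 Proofs of Corollaries 4 and 5

**Proof of Corollary 4** Take $r=p/2$, so that every spectrum of size $p$ has rank at most $2r$. For fixed $R>1$, both (1) and $\xi\ge C_0\log_2p$ hold for large $p$. For the finitely many remaining $p$, use $p^{-2\alpha}\lesssim E_s(\Lambda)\le1$.

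If $\alpha\ge1/2$, apply Theorem 3(b). If $\alpha<1/2$, apply Theorem 3(a) together with the identity
$$
r^{-\alpha}\xi^{-2\alpha/(1-2\alpha)}=\big(r(R-1)^2\big)^{-\alpha/(1-2\alpha)}. \tag{15}
$$
The error has order $\max\{p^{-2\alpha},p^{-\alpha/(1-2\alpha)}\}$. The first term is the maximum exactly when $\alpha\ge1/4$.

For a varying radius, take
$$
R=1+p^{1/2-2\alpha}+C_0\,r^{-\min(s,1)/d}\log_2p .
$$
Theorem 3 then gives error of order $p^{-2\alpha}$. This radius tends to $1$ if $\alpha>1/4$, and has order $p^{1/2-2\alpha}$ if $\alpha<1/4$. In the latter case, the lower bound in (a) shows that error $O(p^{-2\alpha})$ forces $Rr^\alpha\ge1+\xi\gtrsim p^{1/2-\alpha}$. ■

**Proof of Corollary 5** The lower bound $p^{-2\alpha}$ holds for every spectrum. Since $\|H_n\|_F^2=np$, Lemma 10(ii) also gives $E_s(H_n)\gtrsim(np)^{-\alpha/(1-2\alpha)}$ when $\alpha<1/2$.

For the upper bound we may take $n$ large. Pair each computational basis vector with its bitwise complement. The two eigenvalues in each of these $p/2$ pairs are opposite. A standard normal variable exceeds $1$ with probability greater than $1/8$. By the central limit theorem, at least $p/8$ pairs therefore have eigenvalues of modulus at least $\sqrt n$.

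Choose one unit vector in the span of each pair. Among the pairs with large eigenvalues, give it expectation $\sqrt n$ in $p/16$ pairs and $-\sqrt n$ in another $p/16$ pairs. Give it expectation $0$ in every other pair. These vectors compress $H_n$ to $\Lambda_{p/2,\,p/16,\,\sqrt n}$. Lemma 8, Theorem 3 and (15) give the stated upper bounds. ■

## References

A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.

T. Chen and H. Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. *IEEE Transactions on Neural Networks*, 6(4):911–917, 1995.

H.-C. Cheng, M.-H. Hsieh, and P.-C. Yeh. The learnability of unknown quantum measurements. *Quantum Information and Computation*, 16, 2016. arXiv:1501.00559.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366, 2001.

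T. Figiel, J. Lindenstrauss, and V. D. Milman. The dimension of almost spherical sections of convex bodies. *Acta Mathematica*, 139:53–94, 1977.

L. Gonon and A. Jacquier. Universal approximation theorem and error bounds for quantum neural networks and quantum reservoirs. *IEEE Transactions on Neural Networks and Learning Systems*, 2025.

P. R. Halmos. Normal dilations and extensions of operators. *Summa Brasiliensis Mathematicae*, 2:125–134, 1950.

P. Holzer and I. Turkalj. Spectral invariance and maximality properties of the frequency spectrum of quantum neural networks. arXiv:2402.14515, 2024.

B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 41:334–351, 1977.

R. Kyng, K. Luh, and Z. Song. Four deviations suffice for rank 1 matrices. *Advances in Mathematics*, 375:107366, 2020. arXiv:1901.06731.

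S. Lanthaler, S. Mishra, and G. E. Karniadakis. Error estimates for DeepONets: A deep learning framework in infinite dimensions. *Transactions of Mathematics and Its Applications*, 6(1):tnac001, 2022.

L. Lu, P. Jin, G. Pang, Z. Zhang, and G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. *Nature Machine Intelligence*, 3:218–229, 2021.

Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Transactions on Information Theory*, 56(7):3491–3501, 2010.

A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182(1):327–350, 2015.

H. Mhiri, L. Monbroussou, M. Herrero-Gonzalez, S. Thabet, E. Kashefi, and J. Landman. Constrained and vanishing expressivity of quantum Fourier models. arXiv:2403.09417, 2024.

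E. Peters and M. Schuld. Generalization despite overfitting in quantum machine learning models. *Quantum*, 7:1210, 2023.

A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.

M. Schuld, R. Sweke, and J. J. Meyer. Effect of data encoding on the expressive power of variational quantum-machine-learning models. *Physical Review A*, 103:032430, 2021.

R. Wang, Z. Xia, G. Yan, and J. Yan. QuanONet: Quantum neural operator with application to differential equation. *ICML*, 2025.

[WXZY] R. Wang, Z. Xia, X. Zhong, and J. Yan. Quantum neural operators: Implicit quadratic frame and expressivity advantages with adaptive frequency strategy. Manuscript.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.

J. Wu, M. Barati, and P. Givi. Operator learning with variational quantum circuits. arXiv:2609.14131, 2026.

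P. Xiao, M. Zheng, A. Jiao, X. Yang, and L. Lu. Quantum DeepONet: Neural operators accelerated by quantum computing. arXiv:2409.15683, 2024.

Z. Yu, Q. Chen, Y. Jiao, Y. Li, X. Lu, X. Wang, and J. Z. Yang. Non-asymptotic approximation error bounds of parameterized quantum circuits. *NeurIPS*, 2024.
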